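# Estimation by Invariant Likelihood under Unimodal Models and their Mixtures: An Exact Criterion for Boundedness and its Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood is unbounded in lifetime models with an unknown threshold, in finite mixtures, and for unimodal densities with an unknown mode. One remedy is to maximize the likelihood of an invariant statistic. We determine exactly when this likelihood is bounded over all mixtures of $k$ unimodal densities on $\mathbb R^d$ (densities with convex level sets), or of $k$ log-concave densities. The criterion is a rank condition. It applies to every closed group of affine maps and every sample not contained in a hyperplane. For almost every sample of size greater than $kd$, location invariance on the line accommodates one unimodal or two log-concave components. Affine invariance accommodates two or three, respectively, in every dimension, and no subgroup does better.

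Whenever such a class is accommodated, global maximization is strongly consistent, with explicit rates, in each of its invariant submodels. We assume only that the true density belongs to the submodel, has a moment of some positive order, and lies in some $L^{1+a}$. Parametric submodels also admit efficient estimation and a chi-squared likelihood ratio, under conditions of identifiability, finite VC dimension, nonsingular information and smoothness in the remaining parameters. No smoothness in the eliminated parameters is required.

***Key words:*** non-regular family; maximal invariant; unbounded likelihood; unimodal density; finite mixture; consistency

## 1 Introduction

Skewed lifetime data are commonly described by a distribution with shape, scale and threshold parameters. An example is the generalized exponential (GE) distribution,
$$F(x;\alpha,\beta,\gamma)=\big(1-e^{-(x-\gamma)/\alpha}\big)^\beta,\qquad x>\gamma .$$
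For $\beta<1$ its density has a pole, and moving the pole to the smallest observation sends the likelihood to infinity. The Weibull and gamma models behave in the same way (Smith, 1985). The likelihood is also unbounded for normal mixtures (Kiefer and Wolfowitz, 1956), where constraints or penalties are customary (Hathaway, 1985; Chen et al., 2008). For unimodal densities with unknown mode, the same obstacle has led to other estimators (Birgé, 1997; Baraud and Birgé, 2016).

The location-parameter-free (LPF) and location-scale-parameter-free (LSPF) methods use instead the exact likelihood of a maximal invariant. They have been developed one family at a time; see Nagatsuka and Balakrishnan (2012), Nagatsuka et al. (2013) and Prajapat et al. (2021). Our starting point is the study of the LPF method for the GE model by Prajapat, Mitra and Kundu (2024). They argue that its likelihood is bounded, and infer consistency by comparing the true parameter with each fixed alternative. Such a comparison does not by itself control a global maximizer (Ferguson, 1982). The closest work on mixtures is by Ranalli, Lindsay and Hunter (2020), who showed that invariance can also give a bounded likelihood for normal mixtures, and developed algorithms for it.

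Two general questions lie behind these studies. When does invariance make a likelihood bounded? When it does, is the global maximizer a good estimator?

We answer the first question by a necessary and sufficient condition. A component can degenerate only along affine subspaces spanned by observations, and the likelihood is bounded exactly when the group can move all these subspaces independently. The proof uses only convexity of level sets, so the components may be nonparametric and may have poles of any form. Group orbits also govern boundedness of the ordinary likelihood in Gaussian group models (Améndola et al., 2021), though by a different mechanism.

For the second question, we show that boundedness over one of these classes implies consistency in all its invariant submodels, under a mild integrability condition on the true density. No compactness is needed. For instance, the LPF likelihood can be maximized over all unimodal densities on the line, and the Hellinger error is then $O(n^{-1/3}\log n)$.

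Section 2 gives the criterion and the properties of the estimators. Section 3 applies them to particular models, and Section 4 summarizes the results.

## 2 Proposed Estimators and their Properties

A Borel density $u$ on $\mathbb R^d$ is *unimodal* if every set $\{u>t\}$ is convex. Let $\mathcal U_k\supset\mathcal L_k\supset\mathcal N_k$ be the mixtures of at most $k$ unimodal, upper semicontinuous log-concave, and normal densities. We write $|K|$ for volume, $B_R$ for the centred ball of radius $R$, and $h(f,p)=\|\sqrt f-\sqrt p\|_2$. Positive constants $c,C$ may change from line to line.

Let $G$ be a closed subgroup of the invertible affine maps $gx=A_gx+b_g$, viewed as matrices of order $d+1$. Let $\mu$ be a left Haar measure. The Lie algebra $\mathfrak g$ consists of affine vector fields $\xi(x)$. Put $f^g(x)=|\det A_g|f(gx)$ and
$$\ell(f;x)=\int_G\prod_{i=1}^n f^g(x_i)\,\mu(dg).\tag{1}$$
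Call $x=(x_1,\dots,x_n)$ *spanning* if its points do not lie in a hyperplane. On spanning samples $G$ acts freely and properly, and (1) is the likelihood of the maximal invariant, up to a factor free of $f$ (Eaton, 1989). For $d=1$, translations give the LPF likelihood and increasing affine maps give the LSPF likelihood. Left invariance gives $\ell(f^g;x)=\ell(f;x)$.

### 2.1 Boundedness of the Likelihood

Partition $\{1,\dots,n\}$ into blocks. In an *unordered pattern*, $N_i$ is the block containing $i$. In an *ordered pattern*, each block is linearly ordered, and $N_i$ consists of $i$ and its predecessors. Let $F_i$ be the affine hull of $\{x_j:j\in N_i\}$, and let $V_i=F_i-x_i$. The pattern is *movable at $x$* if the linear map
$$\mathfrak g\longrightarrow\bigoplus_{i=1}^n\mathbb R^d/V_i,\qquad \xi\longmapsto\big(\xi(x_i)+V_i\big)_{i\le n}\tag{2}$$
is onto.

**Theorem 2.1.** *Let $x$ be spanning.*

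*(i) $\ell(\cdot\,;x)$ is bounded on $\mathcal U_k$ if and only if every ordered pattern with at most $k$ blocks is movable at $x$.*

*(ii) It is bounded on $\mathcal L_k$ if and only if it is bounded on $\mathcal N_k$, and this holds if and only if every unordered pattern with at most $k$ blocks is movable at $x$.*

The main step is an inequality for nested convex sets. For Borel $K\subset(\mathbb R^d)^n$, put
$$a_K(x)=\int_G 1_K(gx)\,|\det A_g|^n\,\mu(dg).$$

**Lemma 2.1.** *Each pattern has a polynomial $D\ge0$, positive exactly at the spanning samples where the pattern is movable, with the following property. Let $K=K_1\times\dots\times K_n$, where the $K_i$ are convex Borel sets and $K_j\subset K_i$ for $j\in N_i$. If $D(x)>0$, then*
$$a_K(x)\le C\,Q^C|K|,\qquad Q=(1+|x|)(1+1/D(x)),$$
*where $C$ depends only on $G,\mu,d,n$.*

*Proof.* We show that $a_K\ge c\,a_K(x)$ on a set of positive volume, and then integrate over that set.

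Fix a basis of $\mathfrak g$, and define
$$y_i(t)=x_i+\sum_{j\in N_i\setminus\{i\}}t_{ij}(x_j-x_i),\qquad \Phi(\xi,t)=\exp(\xi)\,y(t).$$
The derivative $J$ of $\Phi$ at zero is polynomial in $x$. It has rank $nd$ exactly when (2) is onto. Let $\tilde x$ be the matrix with columns $(x_i,1)$, and take $D=\det(JJ^\top)\det(\tilde x\tilde x^\top)$.

If $0\le t_{ij}\le1/n$, then $y_i(t)$ is a convex combination of the $x_j$ with $j\in N_i$. Hence $gx\in K$ implies $gy(t)\in K$, and $a_K(y(t))\ge a_K(x)$. Moreover, $a_K(gy)=\chi(g)a_K(y)$, where $\chi$ is a positive continuous function determined by the determinant and the modular function. Therefore
$$a_K(\Phi(\xi,t))\ge c\,a_K(x)\tag{3}$$
when all coordinates of $(\xi,t)$ lie in $[0,1/n]$.

By the Cauchy–Binet formula, some $nd$ columns of $J$ form a matrix $J_0$ with $(\det J_0)^2\ge c\det(JJ^\top)$. Set the other variables equal to zero, and let $W$ be the image of $[0,\rho]^{nd}$ under $\Phi$.

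The entries of $J$ and $\tilde x$ are at most $CQ$ in absolute value, and $D\ge1/Q$. Thus the smallest singular values of $J_0$ and $\tilde x$ are at least $\lambda=cQ^{-C}\le1$. The first two derivatives of $\Phi$ are bounded by $CQ$ on the unit cube. Taking $\rho=c\lambda/Q$ therefore keeps the derivative within $\lambda/2$ of $J_0$, and keeps $W$ within $\lambda/8$ of $x$. In particular $\Phi$ is injective on the small cube, and
$$|W|\ge(\rho\lambda/2)^{nd}.$$

If $w$ and $gw$ both lie in $W$, then $\|g-I\|\le(\lambda/4)/(7\lambda/8)$. So $g$ belongs to the compact set $U=\{g\in G:\|g-I\|\le1/2\}$. For every $z$, the set $\{g:z\in gW\}$ is consequently contained in a left translate of $U$. By (3) and Tonelli's theorem,
$$c|W|\,a_K(x)\le\int_W a_K=\int_K\mu\{g:z\in gW\}\,dz\le\mu(U)|K|.\qquad\square$$

*Proof of Theorem 2.1. Sufficiency.* The product of $n$ mixture densities is a convex combination of products $\prod_i u_{z_i}(x_i)$. The labels $z_i$ determine at most $k$ blocks. For unimodal components,
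$$\prod_i u_{z_i}(x_i)=\int_{(0,\infty)^n}\prod_i1\{u_{z_i}(x_i)>t_i\}\,dt .$$
Order each block by decreasing $t_i$. Lemma 2.1 applies to $K_i=\{u_{z_i}>t_i\}$, and $\int\prod_i|K_i|\,dt=1$. This proves sufficiency in (i).

Now let $u$ be log-concave with maximum $M=u(x_0)$. For $0<t<M$, shrinking $\{u>t\}$ towards $x_0$ by the factor $1+\log(M/t)$ gives a subset of $\{u>M/e\}$. Hence
$$|\{u>t\}|\le eM^{-1}\{1+\log(M/t)\}^d.$$
For a block $S$ of size $\nu$,
$$\prod_{i\in S}u(x_i)\le M^{\nu-1}\int_0^M\prod_{i\in S}1\{u(x_i)>t\}\,dt,\qquad M^{\nu-1}\int_0^M|\{u>t\}|^\nu dt\le C.$$
The whole block now shares one convex set, so Lemma 2.1 applies to the unordered pattern. In both cases, taking the maximum over the relevant patterns gives
$$\sup_f\ell(f;x)\le C\max Q^C.\tag{4}$$

*Necessity.* Put $e_i=d-\dim V_i$, and suppose (2) has rank $\kappa<\sum e_i$. If $\xi$ is in its kernel, then $\xi(x_j)\in V_j\subset V_i$ for all $j\in N_i$. Thus $\xi$ is tangent to $F_i$, and $\exp(\xi)F_i=F_i$.

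For $0<\sigma<1$, consider the elements $g=\exp(\eta)\exp(\xi)$, where $\xi$ is in the kernel with $|\xi|\le c$, and $\eta$ is in a fixed complement with $|\eta|\le c\sigma$. They form a set of measure at least $c\sigma^\kappa$, with constants now depending on $x$. Each satisfies $|\det A_g|\ge1/2$ and
$$gx_i\in K_i:=(F_i+B_\sigma)\cap B_{|x|+1},\qquad |K_i|\le C\sigma^{e_i}.$$

For an ordered block, take the average of the uniform densities on its sets $K_i$. These sets are nested, so the average is unimodal. For an unordered block, take a normal density centred at one of its points, with variance $1$ along $V_i$ and $\sigma^2$ along $V_i^\perp$. In either case, the equally weighted mixture $f_\sigma$ of these densities is at least $c\sigma^{-e_i}$ on $K_i$. Therefore $\ell(f_\sigma;x)\ge c\sigma^{\kappa-\sum e_i}\to\infty$ as $\sigma\to0$. $\square$

Say that $G$ *regularizes* $\mathcal U_k$ or $\mathcal L_k$ if $\ell(\cdot\,;x)$ is bounded on that class for almost every sample of size $kd+1$.

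**Theorem 2.2.** *Let $n>kd$. If $G$ regularizes the class, the likelihood is bounded on it for almost every sample of size $n$. Otherwise it is unbounded for almost every such sample. The largest regularized values of $k$ are as follows.*

| Group | $\mathcal U_k$ | $\mathcal L_k$ |
|---|---|---|
| Trivial group; translations when $d\ge2$ | 0 | 1 |
| Rigid motions (LPF when $d=1$) | 1 | 2 |
| All affine maps, or those with $\det A_g>0$ (LSPF when $d=1$) | 2 | 3 |

*No closed group of affine maps regularizes $\mathcal U_3$ or $\mathcal L_4$.*

*Proof.* For almost every sample, $V_i=\mathbb R^d$ whenever $|N_i|>d$. An ordered pattern then imposes conditions only on the first $d$ points of each block. An unordered pattern imposes conditions only on blocks of size at most $d$, of which there are at most $k-1$. Up to relabelling, the same conditions occur for every $n>kd$. Each is the non-vanishing of a polynomial, so it holds almost everywhere or fails almost everywhere. This proves the first two assertions.

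If (2) is onto for $k$ ordered lists of $d$ points, it is onto for their initial segments. It remains onto when the order is forgotten, because this enlarges the $V_i$. Thus regularizing $\mathcal U_k$ implies regularizing $\mathcal L_{k+1}$. Also, $\mathcal L_1$ is always regularized. It suffices to bound the first column from below and the second from above.

*Lower bounds.* An ordered list of $d$ affinely independent points contributes $d(d+1)/2$ dimensions to the target of (2). This is the dimension of the group of rigid motions. A rigid field in the kernel vanishes at $x_1$, and its skew-symmetric linear part preserves $V_2\subset\dots\subset V_d$. That linear part is triangular in an orthonormal basis, hence zero. So (2) is bijective.

Two lists contribute $d(d+1)$ dimensions, which is the dimension of the affine group. Since the condition is polynomial, it is enough to prove injectivity at one configuration. Let $z_1,\dots,z_{d+1}$ be the vertices of a simplex, and take the lists $(z_1,\dots,z_d)$ and $(z_{d+1},\dots,z_2)$. A field in the kernel satisfies
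$$\xi(z_i)\in\operatorname{span}\{z_j-z_i:j<i\}\cap\operatorname{span}\{z_j-z_i:j>i\}=\{0\}$$
for every $i$. Hence $\xi=0$.

*Upper bounds.* The trivial group cannot move a singleton. For $d\ge2$, translations give rank one on a block of $d$ points, whose target has dimension $d$. Rigid motions cannot change the distance between two singletons.

For any $G$, take two singletons and a block of $d$ points spanning a hyperplane with normal $w$. Surjectivity would allow the affine function $w^\top\xi(x)$ to take arbitrary values at $d+2$ points, which is impossible. $\square$

**Remark 2.1.** On the line, Theorem 2.1 shows that the LPF likelihood on $\mathcal U_1$, and the LSPF likelihood on $\mathcal U_2$, are bounded at a non-constant sample exactly when it has no ties.

### 2.2 Density Estimation

Let $X_1,X_2,\dots$ be independent with density $f_0$. We make the following assumptions.

**(A1)** $G$ regularizes $\mathcal C$, which is $\mathcal U_k$ or $\mathcal L_k$. The model $\mathcal F\subset\mathcal C$ is closed under $f\mapsto f^g$ for $g\in G$.

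**(A2)** $f_0\in\mathcal F$, and $\int|x|^af_0+\int f_0^{1+a}<\infty$ for some $a>0$.

From now on, constants may depend on $G,\mathcal F,f_0$, but not on $n$. We write $\ell(f)=\ell(f;X_1,\dots,X_n)$, and use outer probability where needed. As in the LPF method, estimation has two steps. The second is of Pitman type.

**Step 1.** Choose any $\hat f\in\mathcal F$ with $\ell(\hat f)\ge(1-1/n)\sup_{\mathcal F}\ell$.

**Step 2.** Let $\Pi(dg)=\ell(\hat f)^{-1}\prod_i\hat f^g(X_i)\,\mu(dg)$. Choose $\tilde f$ on the orbit $\{\hat f^g\}$ to minimize $\|\tilde f^{1/2}-\int(\hat f^g)^{1/2}\Pi(dg)\|_2$ to within $1/n$.

**Theorem 2.3.** *Under (A1) and (A2), $h(\tilde f,f_0)=O(r_n)$ almost surely, where $r_n$ may be chosen as follows.*

*(a) In all cases, $r_n=n^{-1/\max(3,2d)}\log n$.*

*(b) If the components of the members of $\mathcal F$ come from one VC-subgraph class, $r_n=(\log n/n)^{1/2}$.*

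*(c) If $\mathcal C=\mathcal L_k$ and $d=1,2,3$, then $r_n=n^{-2/5}$, $n^{-1/3}\sqrt{\log n}$, $n^{-1/4}\sqrt{\log n}$, respectively.*

For $d=1$, the exponent in (a) is the usual one for monotone densities. The rates in (c) are those of Kim and Samworth (2016) for a single log-concave density.

We first truncate the densities. For each $p\in\mathcal F$ fix a representation $p=\sum\pi_ju_j$ of the relevant kind, and put
$$p_R=\sum_j\pi_j\min(u_j,R)1_{B_R}.$$
Make $p_R$ a probability density $p_R^*$ by placing its missing mass at an extra point. Since $p_R\le p$ and $f_0$ has no mass at that point, $h(p_R^*,f_0)\ge h(p,f_0)$.

**Lemma 2.2.** *Let $R=n^b$ with $b>0$ fixed. For $1/n\le\varepsilon\le1$, the Hellinger bracketing entropy $H(\varepsilon)$ of $\{p_R^*:p\in\mathcal F\}$ is at most $C\varepsilon^{-d}\log^2n$ in case (a), and $C\log n$ in case (b). In case (c) it is at most $C\log n$ plus $C\varepsilon^{-1/2}$, $C\varepsilon^{-1}\log^{3/2}n$ or $C\varepsilon^{-2}$, respectively.*

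*Proof.* See Appendix A. $\square$

We use Theorem 1 of Wong and Shen (1995), in which $c_1,\dots,c_4$ are absolute constants. Suppose a class of densities has bracketing entropy satisfying
$$\int_{\delta^2/2^8}^{\sqrt2\delta}H(\varepsilon/c_3)^{1/2}d\varepsilon\le c_4\sqrt N\delta^2.\tag{5}$$
Then, except with probability $4e^{-c_2N\delta^2}$, all its members with $h(p,f_0)\ge\delta$ satisfy $\prod_{i\le N}(p/f_0)(X_i)\le e^{-c_1N\delta^2}$.

The next result transfers boundedness at one sample size to all large samples. For the ordinary likelihood, this idea appears in Kiefer and Wolfowitz (1956) and Perlman (1972).

**Proposition 2.1.** *Under (A1) and (A2), for sufficiently large $C_0$ and with probability $1-O(n^{-2})$, we have $\ell(f_0)>0$ and*
$$\sup_{f\in\mathcal F}\int_{\{g:\,h(f^g,f_0)>C_0r_n\}}\prod_if^g(X_i)\,\mu(dg)\le\frac{\ell(f_0)}n.\tag{6}$$

*Proof.* Put $m=kd+1$, and let $S$ range over the $m$-element subsets of $\{1,\dots,n\}$. We construct three events, each of probability $1-O(n^{-2})$.

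*First event.* For $R=n^b$ with $b$ large:

- every observation satisfies $|X_i|\le R$ and $f_0(X_i)\ge1/R$;
- every simplex formed by $d+1$ observations has volume greater than $1/R$;
- $\sup_{f\in\mathcal C}\ell(f;X_S)\le R$ for every $S$.

Indeed, Markov's inequality confines the sample to $B_T$ with $T$ a power of $n$, and $P\{X_1\in B_T,\ f_0(X_1)<t\}\le t|B_T|$. For a nonzero polynomial $D$, the set $\{|x|\le T:|D(x)|\le t\}$ has volume at most $CT^Ct^c$ (Carbery and Wright, 2001). Hölder's inequality and (A2) give a probability bound of the same form. Apply this to simplex determinants and to the polynomials in (4) at sample size $m$, and take a union bound.

*Second event.* We claim that
$$\ell(f_0)\ge n^{-C}\prod_if_0(X_i).\tag{7}$$
Recall that for convex $K\subset B_T$ and $\rho\le T$,
$$|\partial K+B_\rho|\le CT^{d-1}\rho.\tag{8}$$
By (A2), $\|f_0-(f_0)_T\|_1\le CT^{-a}$. Applying (8) to the level sets of the truncated components gives, for small $\eta$,
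$$\|f_0^g-f_0\|_1\le C(T^{-a}+T^{d+1}\eta)\qquad\text{when }\|g-I\|\le\eta.$$
Choose $T$ and $\eta$ as powers of $n$ that make this $O(n^{-3})$. The $\mu$-average of $(f_0^g)^{\otimes n}$ over these $g$ is within $O(n^{-2})$ of $f_0^{\otimes n}$ in $L^1$. At the sample it is therefore at least half of $f_0^{\otimes n}$, except with probability $O(n^{-2})$. These $g$ have measure at least $c\eta^{\dim G}$, which proves (7).

*Third event.* By Lemma 2.2, condition (5) holds for large $n$ with $N=n-m$ and $\delta=C_0r_n$, once $C_0$ is large. Since $nr_n^2\ge\log n$, a union bound over $S$ gives
$$\prod_{i\notin S}p_R(X_i)\le e^{-c_1N\delta^2}\prod_{i\notin S}f_0(X_i)$$
for all $S$ and all $p\in\mathcal F$ with $h(p,f_0)>\delta$.

Now work on all three events. A unimodal density cannot exceed $R$ at $d+1$ observations, since it would exceed $R$ throughout their simplex. Thus $p(X_i)=p_R(X_i)$ for all but at most $kd$ indices. Some $S$ contains those indices, so whenever $h(p,f_0)>\delta$,
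$$\prod_ip(X_i)\le R^me^{-c_1N\delta^2}\prod_if_0(X_i)\ \sum_S\prod_{i\in S}p(X_i).$$
Put $p=f^g$ and integrate. The last sum contributes at most $\sum_S\ell(f;X_S)\le n^mR$. Together with (7), this gives (6) for large $C_0$. $\square$

*Proof of Theorem 2.3.* By the Borel–Cantelli lemma, (6) holds almost surely for all large $n$. Then
$$\Pi\{g:h(\hat f^g,f_0)>C_0r_n\}\le2/n.$$
Hence the average in Step 2 is within $C_0r_n+3/n$ of $\sqrt{f_0}$, and some member of the orbit is within Hellinger distance $C_0r_n$ of $f_0$. The triangle inequality gives $h(\tilde f,f_0)\le3C_0r_n+7/n$. $\square$

### 2.3 Parameter Estimation

Suppose that the orbits near $f_0$ are represented by densities $f_\psi\in\mathcal F$, where $\psi$ lies in an open ball of $\mathbb R^q$ centred at the true value $0$. Assume the following.

**(A3)** Only the identity of $G$ fixes $f_0$ (almost everywhere). Every $f\in\mathcal F$ sufficiently close to $f_0$ lies on the orbit of some $f_\psi$, with $\psi\to0$ as $h(f,f_0)\to0$.

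**(A4)** The $f_\psi$ are positive on a common set and vanish elsewhere. On that set $\log f_\psi(x)$ is continuously differentiable in $\psi$, and its gradient satisfies $\sup_\psi E_\psi|s_\psi|^{2q+2}<\infty$.

Condition (A4) makes the information continuous, so the family is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Nothing is assumed about smoothness in $g$.

Following Huber's (1964) definition of Fisher information, put
$$\Lambda_\xi\phi=-E_0[\xi(X)^\top\nabla\phi(X)],\qquad\phi\in C_c^\infty(\mathbb R^d).$$
Let $\mathcal S$ be the finite-dimensional space of those $b\in L^2(f_0)$ for which some $\xi\in\mathfrak g$ satisfies $E_0[b\phi]=\Lambda_\xi\phi$ for all $\phi$. These are the scores of the group directions with finite information. Let $s_*$ be $s_0$ minus its coordinatewise projection on $\mathcal S$, and let $I_*=E_0[s_*s_*^\top]$.

**Theorem 2.4.** *Assume (A1)–(A4), the VC condition of Theorem 2.3(b), and that $I_*$ is nonsingular. With probability tending to one, $\hat f$ lies on the orbit of some $f_{\hat\psi}$, where*
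$$\sqrt n\,\hat\psi=I_*^{-1}\frac1{\sqrt n}\sum_is_*(X_i)+o_P(1)\ \Rightarrow\ N(0,I_*^{-1}).$$
*Moreover, $2\log\{\ell(\hat f)/\ell(f_0)\}\Rightarrow\chi_q^2$. The covariance $I_*^{-1}$ is the information bound for $\psi$ based on the full sample.*

*Proof. Least favourable paths.* Let $b\in\mathcal S$ correspond to $\xi$, and put $w_t=f_0^{\exp t\xi}$. The group property gives $|\frac d{dt}\int\phi w_t|\le C\|\phi\|_{L^2(w_t)}$. If $\bar w$ is the average of $w_{t'}$ over $0\le t'\le t$, it follows that
$$\Big|\int\phi\,(w_{t'}-\bar w)\Big|\le Ct\|\phi\|_{L^2(\bar w)}.$$
Thus $\int(w_{t'}-\bar w)^2/\bar w\le C^2t^2$, and $h(w_t,f_0)\le2Ct$.

The curve $\sqrt{w_t}$ is an orbit of a strongly continuous unitary group. By the spectral theorem, a Lipschitz orbit is differentiable. Hence $w_t$ is differentiable in quadratic mean, and testing against $\phi$ identifies its score as $b$.

For $v\in\mathbb R^q$, choose $\xi$ corresponding to $v^\top(s_0-s_*)$. Then
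$$p_t=f_{tv}^{\exp(-t\xi)}\tag{9}$$
is differentiable in quadratic mean at zero, with score $v^\top s_*$. This path lies in $\mathcal F$ and has parameter $tv$. The convolution theorem, applied to these paths, gives the lower bound $I_*^{-1}$ for regular estimators.

*Localization.* Suppose $E_0[v^\top s_0\phi]+\Lambda_\xi\phi=0$ for all $\phi$. Then $v^\top s_0\in\mathcal S$, so $v=0$. It follows that $\exp(t\xi)$ fixes $f_0$, so $\xi=0$. For some finite vector $\phi$ of test functions, the map $(\psi,g)\mapsto\int\phi f_\psi^g$ therefore has injective derivative at $(0,I)$.

By the convergence of types theorem and (A3), $h(f_0^g,f_0)\to0$ forces $g\to I$. Since $h$ is affine invariant, we obtain
$$|\psi|+\|g-I\|\le Ch(f_\psi^g,f_0)$$
whenever $|\psi|$ and $h(f_\psi^g,f_0)$ are small.

Put $U_n=\{g\in G:\|g-I\|\le Cr_n\}$, with $r_n=(\log n/n)^{1/2}$. By (6) and (A3), with probability tending to one, $\hat\psi$ exists and $|\hat\psi|\le Cr_n$. On the same event, for all small $\psi$, the complement of $U_n$ contributes at most $\ell(f_0)/n$ to $\ell(f_\psi)$.

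*The efficient score is nearly invariant.* Let $\mathcal T$ be the set of test functions annihilated by every $\Lambda_\xi$. If $b\perp\mathcal T$ in $L^2(f_0)$, the functional $E_0[b\,\cdot\,]$ vanishes on the common kernel of finitely many $\Lambda_\xi$. It is therefore a linear combination of them, so $b\in\mathcal S$. Hence $\mathcal T$ is dense in $\mathcal S^\perp$.

Write $\mathbb G\phi(x)=n^{-1/2}\sum_i\{\phi(x_i)-E_0\phi\}$. For $\phi\in\mathcal T$, the linear term in a Taylor expansion in $g$ has mean zero. Therefore
$$\sup_{g\in U_n}|\mathbb G\phi(gX)-\mathbb G\phi(X)|=O_P(r_n+\sqrt n\,r_n^2)=o_P(1).\tag{10}$$

Given $X$, draw $g$ from $\ell(f_0)^{-1}\prod_if_0^g(X_i)\mu(dg)$, and put $Y=gX$. This is a new draw from the conditional law of the sample given its orbit, so $Y$ has the same law as $X$. Also $P(g\in U_n)\to1$. Approximating $s_*$ in $L^2(f_0)$ by elements of $\mathcal T$ and using (10) gives
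$$\mathbb Gs_*(Y)=\Delta_n+o_P(1),\qquad\Delta_n=\mathbb Gs_*(X).\tag{11}$$

*Local expansion.* Define
$$Z_n(v)=\ell(f_{v/\sqrt n})/\ell(f_0),\qquad \zeta_n(v)=\exp(v^\top\Delta_n-v^\top I_*v/2).$$
Since $\ell$ is constant on orbits, (9) gives
$$Z_n(v)\ge E\Big[\prod_i(p_{1/\sqrt n}/f_0)(Y_i)\,\Big|\,X\Big].$$
By quadratic mean differentiability and (11), the product equals $\zeta_n(v)+o_P(1)$. Hence $Z_n(v)\ge\zeta_n(v)-o_P(1)$. But $EZ_n(v)=1$, and $\zeta_n(v)$ converges in law to a variable with mean one. So $E\min(Z_n,\zeta_n)\to1$, and
$$Z_n(v)=\zeta_n(v)+o_P(1).\tag{12}$$

*Uniformity.* We use moment bounds in the manner of Ibragimov and Has'minskii (1981). Let $z_n(v)=\prod_i(f_{v/\sqrt n}/f_0)(Y_i)$, so that $Z_n(v)=E[z_n(v)\mid X]$. With $\nu=q+1$, Morrey's inequality on a unit cube $\Gamma$ gives
$$\|z_n^{1/\nu}\|^\nu_{C^{0,1/\nu}(\Gamma)}\le M_\Gamma:=C\int_\Gamma z_n(v)\{1+|\nabla\log z_n(v)|^\nu\}\,dv.$$
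Under $f_{v/\sqrt n}$, the gradient is a normalized sum of independent centred scores. Its moment of order $2\nu$ is bounded, by (A4). Thus, for any Borel set $B$ of samples,
$$E[M_\Gamma1_B(Y)]\le C\sup_{v\in\Gamma}P_{v/\sqrt n}(B)^{1/2}.\tag{13}$$
By Minkowski's inequality, the Hölder norm of $Z_n^{1/\nu}$ on $\Gamma$ is at most $E[M_\Gamma\mid X]^{1/\nu}=O_P(1)$. So (12) holds uniformly on compact sets.

*Tightness.* Choose $\phi\in\mathcal T^q$ so close to $s_*$ that $E_0[\phi s_0^\top]$ is nonsingular. Then $|E_\psi\phi-E_0\phi|\ge c|\psi|$ near zero. For $B=\{|\mathbb G\phi|\le A+1\}$, Hoeffding's inequality gives $P_{v/\sqrt n}(B)\le C_Ae^{-c|v|^2}$ when $v/\sqrt n$ is small.

Suppose $|\mathbb G\phi(X)|\le A$. By localization and (10), apart from an event of vanishing probability,
$$\sup_{L\le|v|\le C\sqrt{\log n}}Z_n(v)\le\frac1n+\sum_\Gamma E[M_\Gamma1_B(Y)\mid X],$$
where the sum is over lattice cubes meeting this range. By (13), the expectation of the sum tends to zero as $L\to\infty$, uniformly in large $n$. Since $Z_n(\sqrt n\hat\psi)\ge1-1/n$ and $A$ is arbitrary, $\sqrt n\hat\psi=O_P(1)$.

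The locally uniform form of (12) now gives
$$\sqrt n\hat\psi=I_*^{-1}\Delta_n+o_P(1),\qquad 2\log Z_n(\sqrt n\hat\psi)=\Delta_n^\top I_*^{-1}\Delta_n+o_P(1).$$
The central limit theorem completes the proof. $\square$

## 3 Illustrative Examples

**Threshold families.** The three-parameter GE, Weibull, gamma, lognormal and inverse Gaussian densities are unimodal and satisfy (A2) at every parameter value. With the normalizing constant treated as a free parameter, each family is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so its definable families are VC classes (Laskowski, 1992). Theorem 2.3(b) therefore applies to both the LPF and LSPF methods, with no restriction on the parameter space.

For the GE model, let $x_\zeta$ be the $\zeta$-quantile and put $t=2^{-1/\beta}$. Then
$$x_{1/2}-x_{1/4}=\alpha\log(1+t),\qquad x_{1/4}-x_{1/16}=\alpha\log(1+t^2).$$
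The logarithm of their ratio has derivative $\omega(t)-2\omega(t^2)$ with respect to $\log t$, where $\omega(t)=t/\{(1+t)\log(1+t)\}\in(1/2,1)$. This derivative is negative, so $(\alpha,\beta,\gamma)$ is a smooth function of three quantiles. Hence the three parameters of $\tilde f$ are strongly consistent, and (A3) holds.

For the LPF method, $\mathcal S=\{0\}$ when $\beta\le2$. When $\beta>2$, it is spanned by the location score. That score has a pole at the threshold, whereas the other two scores grow at most logarithmically there. Thus $I_*$ is nonsingular, and Theorem 2.4 applies for every $\beta>0$.

**Two thresholds.** Consider a mixture of two GE, Weibull or gamma distributions with separate thresholds. Place the thresholds at the two smallest observations, and give both components shape $\beta\le1/2$. The LPF likelihood is then at least $c\int_0^1b^{2\beta-2}db=\infty$. The LSPF likelihood is almost surely bounded, and Theorem 2.3(b) applies to it. If the two components are left completely unspecified, apart from being unimodal, Theorem 2.3(a) gives the rate $n^{-1/3}\log n$ under (A2).

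**Multivariate mixtures.** Condition (A2) holds for every mixture of log-concave densities. With the affine group, Theorem 2.3 therefore gives consistent density estimation for mixtures of up to three arbitrary log-concave densities, in every dimension. For normal components the rate is $(\log n/n)^{1/2}$, with no restriction on the covariances, even if the true mixture has fewer components than the model.

## 4 Summary

The rank condition (2) decides exactly when reduction by a closed group of affine maps gives a bounded likelihood over unimodal or log-concave mixtures. Under (A2), boundedness over such a class yields consistency in every invariant submodel. Under the further conditions of Theorem 2.4, it also yields efficient inference, however irregular the model is along the group. The results separate the two methods in use on the line: the LPF method accommodates one pole, and the LSPF method accommodates two.

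The rates are proved at a fixed true density, and those of Theorem 2.3(a) are not claimed to be optimal for $d\ge2$. The theorems cover every approximate global maximizer from Step 1. Attainment and uniqueness of the maximum in finite samples, and its computation, are not addressed.

## References

Améndola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5, 304–337.

Baraud, Y. and Birgé, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* 126, 3888–3912.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* 25, 970–981.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

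Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* 18, 443–465.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Ferguson, T. S. (1982). An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.* 77, 831–834.

Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* 13, 795–800.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2756–2779. Theorem numbers refer to arXiv:1404.2298.

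Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 377–384.

Nagatsuka, H. and Balakrishnan, N. (2012). Parameter and quantile estimation for the three-parameter gamma distribution based on statistics invariant to unknown location. *J. Statist. Plann. Inference* 142, 2087–2102.

Nagatsuka, H., Kamakura, T. and Balakrishnan, N. (2013). A consistent method of estimation for the three-parameter Weibull distribution. *Comput. Statist. Data Anal.* 58, 210–226.

Perlman, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp.* 1, 263–281.

Prajapat, K., Mitra, S. and Kundu, D. (2021). A consistent method of estimation for three-parameter generalized exponential distribution. *Comm. Statist. Simulation Comput.* 52, 2471–2487.

Prajapat, K., Mitra, S. and Kundu, D. (2024). Estimation method under three-parameter generalized exponential model: consistency, uniqueness and its applications. arXiv:2403.17609.

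Ranalli, M., Lindsay, B. G. and Hunter, D. R. (2020). A classical invariance approach to the normal mixture problem. *Statist. Sinica* 30, 1235–1254.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

## Appendix A: Proof of Lemma 2.2

We use $h^2(p,p')\le\|p-p'\|_1$ and $h^2(\sum p_j,\sum p_j')\le\sum h^2(p_j,p_j')$. Rounding the mixing weights and the extra mass to multiples of $n^{-4}$ costs $C\log n$ in entropy. It therefore suffices to bracket one truncated component $w=\min(u,R)1_{B_R}$ to size $C\varepsilon$, for $n^{-2}\le\varepsilon\le1$.

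Put $\tau=n^{-4}R^{-d-1}$. Call a convex subset of $B_R$ *thin* if it contains no ball of radius $\tau$. By John's ellipsoid theorem, a thin set lies in a slab of width $C\tau$. Discretizing the slab shows that it lies in one of $n^C$ fixed sets $T$, each of volume at most $CR^{d-1}\tau$.

**Case (a).** If a convex set $K\subset B_R$ is not thin, the semiaxes of its John ellipsoid lie between $\tau/d$ and $R$. One of $n^C$ fixed affine maps therefore places it between $B_{1/2}$ and $B_{2d}$.

For $d\ge2$, the convex subsets of a fixed ball are covered by $\exp(C\eta^{-(d-1)/2})$ set brackets of volume $\eta$ (Bronshtein, 1976). For $d=1$, a grid suffices. Consequently, a collection of $\exp(C\varepsilon^{1-d}+C\log n)$ brackets covers every convex $K\subset B_R$ with volume error at most $\varepsilon^2|K|+CR^{d-1}\tau$.

Let $t_j=\tau(1+\varepsilon)^j$ and $t_{-1}=0$. Only $C\varepsilon^{-1}\log n$ of these levels are below $R$. The function
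$$w_0=\sum_{j\ge0}(t_j-t_{j-1})1\{w>t_j\}$$
satisfies $w_0\le w\le(1+\varepsilon)w_0+\tau1_{B_R}$, and these bounds are within Hellinger distance $C\varepsilon$. Replacing each level set by the ends of its bracket changes the bounds by at most $C(\varepsilon^2+R^d\tau)$ in $L^1$. The entropy is therefore at most
$$C\varepsilon^{-1}\log n\,(\varepsilon^{1-d}+\log n)\le C\varepsilon^{-d}\log^2n.$$

**Case (b).** The truncated components form a VC-subgraph class whose index is bounded independently of $R$. Such classes have polynomial $L^1$ covering numbers (van der Vaart and Wellner, 1996, Theorem 2.6.7). Hence there are $n^C$ truncated components $w'$ such that every $w$ satisfies
$$\|w-w'\|_1<\tau|B_{\tau^2}|/2$$
for one of them. Let $w^+(x)$ and $w^-(x)$ be the supremum and infimum of $w'$ on $x+B_{2R\tau}$. We claim that, for one of the sets $T$,
$$w^--\tau\le w\le w^++3\tau+R1_T\qquad\text{on }B_R.\tag{14}$$

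The convex set $\{w>w(x)\}$ omits $x$, so it misses half of the ball $x+B_{2R\tau}$. On that half, $w'-w\ge w^-(x)-w(x)$. The $L^1$ bound gives the first inequality.

For the second, let $t^*$ be the infimum of the $t\ge0$ for which $\{w>t\}$ is thin. Choose $T\supset\{w>t^*+\tau\}$. Suppose $x\notin T$ and $w(x)\ge3\tau$. Then $\{w>w(x)-2\tau\}$ contains both $x$ and a ball of radius $\tau$. By convexity, it contains a ball of radius $\tau^2$ inside $x+B_{2R\tau}$. The $L^1$ bound forces $w'>w(x)-3\tau$ somewhere in that ball. This proves (14).

Applying (8) to the level sets of $w'$ gives $\int(w^+-w^-)\le CR^{d+1}\tau$. Thus (14), with its lower end replaced by its positive part, supplies $n^C$ brackets of Hellinger size $O(n^{-2})$.

**Case (c).** If $\{w>\tau\}$ is thin, use the bracket $[0,\tau1_{B_R}+R1_T]$. Otherwise $u>\tau$ on a ball of radius $\tau$ inside $B_R$, so its covariance satisfies $\Sigma\succeq c\tau^{d+3}I$.

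Log-concave densities satisfy $\sup u\le C(\det\Sigma)^{-1/2}$ (Kim and Samworth, 2016, Theorem 5). Hence $\det\Sigma\le C\tau^{-2}$, and all eigenvalues of $\Sigma$ lie in $[n^{-C},n^C]$. By Chebyshev's inequality, the mean has norm at most $n^C$.

For any fixed $\eta>0$, one of $n^C$ fixed affine maps therefore transforms $u$ into a density with mean in $B_1$ and covariance eigenvalues in $[1-\eta,1+\eta]$. For a suitable $\eta$, Theorem 8 of Kim and Samworth (2016) bounds the Hellinger bracketing entropy of these densities by
$$C\varepsilon^{-1/2},\qquad C\varepsilon^{-1}\max\{1,\log(1/\varepsilon)\}^{3/2},\qquad C\varepsilon^{-2}$$
for $d=1,2,3$, respectively. Neither affine transformation nor truncation enlarges a Hellinger bracket. This completes the proof. $\square$
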